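# Continued Fractions and Chaos in AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest limit cycles of AdaBoost resemble periodic orbits of the Farey map. We turn this resemblance into an exact statement. There is one finite data set, with a line segment of initial weights $w_x$, on which Optimal AdaBoost iterates the Farey map at $x$ and spells out the continued fraction of $x$ in its choice of hypotheses. It converges to a cycle if and only if $x$ is rational or a quadratic irrational. We then show that the weights can follow any smooth map of a torus to any accuracy, on an open set of initial weights. This happens even though the hypotheses repeat periodically and no point is misclassified twice in a row. In particular, Optimal AdaBoost can be robustly chaotic.

## 1 Introduction

AdaBoost, introduced by Freund and Schapire [4], builds a classifier by repeatedly choosing a weak hypothesis and shifting weight onto its mistakes. Rudin, Daubechies and Schapire [9] studied this reweighting as a map of the probability simplex. They found stable cycles in small examples, as well as numerical signs of chaos, and later asked whether the weights always converge to a cycle [10]. Belanich and Ortiz [3] studied the time averages of the same map under a no-ties condition.

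Wang [12] answered the cycling question negatively with a computer-assisted example. In it, two contracting subsystems take turns with an irrational frequency. The weights accumulate on a finite set, and the behavior is shown to persist among product distributions. The example does not establish chaos.

Our starting point is the work of Snedeker [11]. He observed that the edges in simple cycles are related by the inverse branches of the Farey map. As the mechanism behind cycling he proposed a *periodic learning condition*, which says that no point is misclassified in two consecutive rounds. This raises two questions. Can Optimal AdaBoost itself carry out a continued fraction expansion? And does the periodic learning condition make it cycle?

In this paper we answer yes to the first question and no to the second. Theorem 5 gives a fixed data set on which AdaBoost runs the Euclidean algorithm exactly, so that its cycling is decided by Lagrange's theorem. Theorem 6 shows that arbitrary smooth dynamics can be approximated under the periodic learning condition. Corollary 7 then gives positive entropy and a positive Lyapunov exponent on an open subset of the simplex.

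We first show that the edges are the wrong place to look for the Farey map. We then find it in the weights, using a linear recurrence among four classes of data points. The last construction makes one pass through the hypotheses evaluate an arithmetic circuit. The longer proofs are in Appendix A, and none needs a computer.

## 2 Preliminaries

A finite data set with a finite hypothesis class is described by a matrix $M$ with entries $\pm1$. Rows are data points, columns are hypotheses, and an entry $-1$ is a **mistake**. Given a probability vector $w$ on the rows, the **error** $e$ of a column is the weight of its mistakes, and its **edge** is $r=1-2e$.

**Definition (Optimal AdaBoost).** In round $t$, select a column $j$ of least error, let $r_t$ be its edge, and set
$$w_{i,t+1}=\frac{w_{i,t}}{1+M_{ij}r_t}.\tag{1}$$

After this update the mistakes of column $j$ have total weight $1/2$. Throughout, $0<r_t<1$. Any positive rational initial vector can be replaced by the uniform one by repeating rows.

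**Definition (cycling).** A sequence $(w_t)$ **converges to a cycle** if, for some $p\ge1$, each subsequence $(w_{pn+i})_n$ converges. We use the same term for edges.

**Definition (mistake lattice [11]).** The **mistake lattice** is the sequence of selected columns. It satisfies the **periodic learning condition** $\nabla$ if consecutive columns have no common mistake.

## 3 A first look at the Farey map

The **Farey map** on $[0,1]$ is
$$F(x)=\begin{cases}x/(1-x),&x\le 1/2,\\ (1-x)/x,&x\ge 1/2.\end{cases}$$
Its inverse branches are $L(x)=x/(1+x)$ and $R(x)=1/(1+x)$. Snedeker considers runs with $r_{t+1}\in\{L(r_t),R(r_t)\}$. He obtains the fixed point $(\sqrt5-1)/2$, and also a longer Farey cycle by using a suboptimal selection rule. The change of rule is unavoidable.

**Proposition 1.** *If a run of Optimal AdaBoost has $r_{t+1}\in\{L(r_t),R(r_t)\}$ for all large $t$, then $r_t$ tends to $0$ or to $(\sqrt5-1)/2$.*

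*Proof.* Update (1) multiplies every weight by at least $1/(1+r_t)$, and the selected column had least error. Hence $1-r_{t+1}\ge(1-r_t)/(1+r_t)$, that is, $r_{t+1}\le 2r_t/(1+r_t)$. So a step $R$ requires $r_t\ge1/2$. Since $L(r_t)<1/2$, no $R$ follows an $L$. Eventually only one branch is used, and the edges tend to its fixed point. ∎

We therefore look at the weights. The subtractive Euclidean algorithm sends a positive pair $(a,b)$ to $(a,b-a)$ if $a<b$, and to $(a-b,b)$ if $a>b$. It acts on the ratio $\min(a,b)/\max(a,b)$ by $F$. We will realize $a$ and $b$ as affine functions of the weight vector.

## 4 How AdaBoost computes continued fractions

Suppose the data points form four classes, indexed by $\mathbb Z/4$, and that column $c_j$ errs exactly on class $j \bmod 4$. Selecting $c_j$ gives that class weight $1/2$ and preserves the proportions among the other three. Suppose we can then move its weight from $1/2$ to a prescribed **share** $s_j$, again preserving those proportions. If this is done for $j=1,2,\dots$, the class weights are proportional to four consecutive terms of the linear recurrence
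$$X_j=\frac{s_j}{1-s_j}\,(X_{j-1}+X_{j-2}+X_{j-3}).\tag{2}$$
For $s_j=1/2$ this is the tribonacci recurrence, a periodic case of the Arnoux–Rauzy algorithm [2].

To move the shares we add columns whose error, when selected, is an exact constant. Let $\gamma\approx1.93$ be the positive root of $\gamma^4=\gamma^3+\gamma^2+\gamma+1$, and put
$$\beta=\gamma^5,\qquad \varepsilon=\frac1{1+\beta}=\frac1{2\gamma^4}.$$
A **tick** of a column multiplies the weights of its mistakes by $\gamma^4$ and all other weights by $\gamma^{-1}$, without normalizing. If the mistakes carry a fraction $e$ of the total weight, the tick multiplies the total by
$$1+(\beta-1)(e-\varepsilon)/\gamma.\tag{3}$$
So a tick preserves the total exactly when $e=\varepsilon$, and in that case it is update (1). Errors of unnormalized weights are always understood as fractions of the total.

**Proposition 2 (clock).** *There is $\delta_0>0$ with the following property. Let $T_0,T_1\ge10$ be multiples of $5$. For $i\in\{0,1\}$ and $1\le t\le T_i$, let $g_{i,t}\in[1-\delta_0,1+\delta_0]$. Assume that $g_{0,T_0}=g_{1,T_1}$ and that each product $\prod_t g_{i,t}$ is an integer power of $\beta$.*

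*Then there are a matrix with columns $h_{i,t}$ and a positive weight vector $\nu$ such that, for each $i$, ticking $h_{i,1},\dots,h_{i,T_i}$ in order from $\nu$ has these effects.*

1. *Tick $t$ multiplies the total weight by exactly $g_{i,t}$.*
2. *The final weight vector is a multiple of $\nu$.*
3. *Just before each tick, every other column has error at least $1.1\varepsilon$, with the sole exception of $h_{1-i,1}$ before the first tick.*

Next we choose the shares. We describe them by a positive reference solution $v_j$ of (2), with ratios $\rho_j=v_j/v_{j-1}$. Writing $D(\rho,\rho')=1+\rho+\rho\rho'$, this means
$$\frac{s_j}{1-s_j}=\frac{\rho_{j-2}\rho_{j-1}\rho_j}{D(\rho_{j-2},\rho_{j-1})}.\tag{4}$$
For any solution of (2), the quotient $p_j=X_j/v_j$ is the average of $p_{j-1},p_{j-2},p_{j-3}$ with weights proportional to $v_{j-1},v_{j-2},v_{j-3}$. The differences $d_j=p_j-p_{j-1}$ therefore satisfy
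$$\binom{d_j}{d_{j-1}}=A(\rho_{j-2},\rho_{j-1})\binom{d_{j-1}}{d_{j-2}},\qquad
A(\rho,\rho')=\begin{pmatrix}-\frac{1+\rho}{D(\rho,\rho')}&-\frac1{D(\rho,\rho')}\\[2pt]1&0\end{pmatrix}.\tag{5}$$
Write $\bar A=A/\sqrt{\det A}$.

Let $\theta_0\approx2.59$ solve $1+\theta_0+\theta_0^2+\theta_0^3=1/\varepsilon$, and let $J=(\theta_0,\theta_0+\sigma)$ for some $\sigma>0$. The trace of $\bar A(\theta,\theta)$ is $-(1+\theta)/\sqrt{1+\theta+\theta^2}$. This lies in $(-2,0)$ and is nonconstant on $J$. So we can fix $\theta\in J$ for which $\bar A(\theta,\theta)$ is conjugate to an irrational rotation.

**Definition (control).** A **control** is a sequence $(\rho_1,\dots,\rho_n)\in J^n$, where $n$ is a positive multiple of $4$ and $\rho_{n-1}=\rho_n=\theta$. Put $\rho_{-1}=\rho_0=\theta$ and define $s_j$ by (4). The **effect** of the control is
$$\chi=\big(\bar A_n\cdots\bar A_1,\ (\alpha_\ell)_{\ell\in\mathbb Z/4}\big)\in G:=SL_2(\mathbb R)\times(\mathbb R/\mathbb Z\log\beta)^4,$$
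where $\bar A_j=\bar A(\rho_{j-2},\rho_{j-1})$ and
$$\alpha_\ell=\sum_{j\equiv\ell}\log(2s_j)+\sum_{j\not\equiv\ell}\log\big(2(1-s_j)\big).$$

The matrix component is the action on differences. The number $\alpha_\ell$ is the logarithm of the total factor that the ticks must apply to class $\ell$, which Proposition 2 requires to be a power of $\beta$.

**Proposition 3.** *For every $\sigma>0$, every element of $G$ is the effect of some control.*

Together, these propositions let AdaBoost iterate any two matrices, choosing between them by a linear test.

**Theorem 4.** *Let $P_0,P_1\in SL_2(\mathbb R)$. There are a finite matrix $M$, finite words $W_0,W_1$ in its columns, a neighborhood $Q$ of $0$ in $\mathbb R^2$, and an injective affine map $q\mapsto w(q)$ from $Q$ to the open simplex, with the following properties.*

1. *From $w(a,b)$, Optimal AdaBoost selects $W_0$ if $a<b$, selects $W_1$ if $a>b$, and selects one of the two if $a=b$. No other ties occur.*
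2. *The word $W_i$ takes $w(q)$ to $w(q')$, where $q'\in Q$ is a positive multiple of $P_iq$. Along every run, $q\to0$.*
3. *Each word contains a marker column, occurring once in that word and never in the other. Its error is $\varepsilon$ when it is selected and at least $1.1\varepsilon$ in all other rounds.*

**Theorem 5 (Lagrange's theorem for AdaBoost).** *There are a finite matrix, two words $W_0,W_1$, and positive initial weights $w_x$ depending affinely on $x\in[0,1]$, such that the following hold.*

1. *For irrational $x=[0;a_1,a_2,\dots]$, Optimal AdaBoost meets no ties and selects*
$$W_0^{a_1}\,W_1^{a_2}\,W_0^{a_3}\,W_1^{a_4}\cdots.$$
2. *There are fixed affine functions $a,b$ of the weights such that, after $n$ words, $\min(a,b)/\max(a,b)=F^n(x)$.*
3. *Under any tie rule, the weights converge to a cycle if and only if $x$ is rational or a quadratic irrational.*

*Proof.* Apply Theorem 4 with $P_0(a,b)=(a,b-a)$ and $P_1(a,b)=(a-b,b)$. Put $w_x=w(\lambda x,\lambda)$ for a small fixed $\lambda>0$. Up to positive scalars the run is the Euclidean algorithm on $(x,1)$, which gives parts 1 and 2.

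If the sequence of words is eventually periodic, then $q\to0$ shows that the weights converge to a cycle. Conversely, suppose the weights converge to a cycle. Then so do the errors of the markers. By the gap in Theorem 4(3), each marker is selected at an eventually periodic set of times, so the sequence of words is eventually periodic.

For irrational $x$, Lagrange's theorem [7] says that the continued fraction is eventually periodic exactly when $x$ is quadratic. For rational $x$, one coordinate eventually vanishes, and from then on a single word repeats. ∎

**Remark.** This one data set has infinitely many limit cycles. Other expansions are available too. Take $P_0$ and $P_1$ proportional to $(a,b)\mapsto(2a,b-a)$ and $(a,b)\mapsto(a-b,2b)$, and start from a multiple of $(x,1-x)$. The words are then the binary digits of $x$, so for uniform $x$ they are independent fair coin tosses. Such complexity is compatible with $q\to0$, as it is for other piecewise contractions [8].

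## 5 Relation between the mistake lattice and the weights

In Section 4 the complexity lies in the mistake lattice, and it depends on a delicate near tie. We now keep the lattice as simple as possible and show that the weights can still be arbitrarily complicated. Below, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $C^k$ norms are taken with respect to the maximum norm on coordinates.

**Theorem 6.** *Let $k\ge1$, let $f:\mathbb T^d\to\mathbb T^d$ be any $C^k$ map, and let $\delta>0$. There is a matrix $M$ with $N$ columns and exactly three mistakes in each row, and there is a compact region $\Omega$ of full dimension in the open simplex, with the following properties.*

1. *From every start in $\Omega$, Optimal AdaBoost selects $1,2,\dots,N,1,2,\dots$ without ties, and $\nabla$ holds.*
2. *The region has smooth coordinates $(\omega,u,\zeta)\in\mathbb T^d\times B\times Z$, where $B$ and $Z$ are boxes. One pass of $N$ rounds maps $\Omega$ into itself by*
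$$\Phi(\omega,u,\zeta)=\big(f(\omega)+E_1,\ E_2,\ \zeta\big),$$
*where for each $\zeta$ the functions $E_1,E_2$ of $(\omega,u)$ have $C^k$ norm less than $\delta$.*

Thus $\zeta$ is conserved, $u$ is strongly contracted, and $\omega$ follows $f$ up to a small error in each pass.

**Corollary 7 (robust chaos).** *There are $M$ and $\Omega$ satisfying Theorem 6(1) such that the following hold.*

1. *Every orbit in $\Omega$ has top Lyapunov exponent at least $\log1.9$ per pass, and $\Phi$ has topological entropy at least $\log 2$.*
2. *For Lebesgue-almost every start in $\Omega$, neither the weights nor the edges converge to a cycle.*
3. *For arbitrarily large $n$, there is a data set of $n$ copies of rows of $M$ on which adding one point changes the weights by an amount bounded away from zero within $O(\log n)$ rounds. Here both runs start uniformly, and weights are summed over copies.*

## 6 Discussion

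The link between AdaBoost and continued fractions proposed in [11] can be made exact, provided the Farey map is read from the weights. On the data set of Theorem 5, cycling is an arithmetic property of the initial condition. The periodic learning condition, however, does not force cycling, even together with a periodic lattice and a uniform gap between the two best hypotheses.

The results have limits. Theorem 5 uses nonuniform real initial weights on a segment, and Proposition 3 supplies its words by an existence argument. Theorem 6 covers an open set, including uniform starts after repeating rows, but its edges are close to $1$. Both data sets are designed, so neither theorem says how common these behaviors are on natural data. It also remains open whether Theorem 4 extends to $SL_d(\mathbb R)$, which would bring in multidimensional continued fractions.

## Appendix A. Proofs of mathematical results

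Notation introduced inside a proof is local to it.

### Proof of Proposition 2

The building block is a five-point cycle with one mistake per column, of the kind studied in [9]. We combine copies by a product, as in [12], and superpose two staggered products to remove ties. All $O(\delta_0)$ terms have absolute constants, independent of $T_0$ and $T_1$.

**Step 1: one sequence.** Consider a single sequence $g_1,\dots,g_T$, with columns $h_1,\dots,h_T$ divided into *laps* of five. Put $Z_t=g_1\cdots g_t$ and
$$\Lambda(y)=\int_0^1\beta^{\lfloor y+U\rfloor}\,dU.$$
This is the piecewise linear interpolation of the integer powers of $\beta$, so $\log\Lambda$ is bi-Lipschitz. Let $y_q=\Lambda^{-1}(Z_{5q})$. Then $y_0=0$, $y_{T/5}\in\mathbb Z$, and $y_q-y_{q-1}=O(\delta_0)$.

Generate a random row as follows. Draw $U$ uniformly from $[0,1)$. In lap $q$ the row has
$$n_q=1+\lfloor y_q+U\rfloor-\lfloor y_{q-1}+U\rfloor\in\{0,1,2\}$$
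mistakes. If $n_q=2$, they are in positions $2$ and $3$. If $n_q=1$, the position is drawn independently from a law $\pi^q$, chosen below. The matrix consists of the finitely many rows of positive probability, weighted by their probabilities.

After $q$ laps, the weight of a row has been multiplied by $\beta^{\lfloor y_q+U\rfloor}$. So the total weight is $Z_{5q}$, and after the last lap all rows have received the same factor.

At all times, $U$ has a density bounded by an absolute constant under the normalized weights. Hence each event $\{n_q\ne1\}$ has weight $O(\delta_0)$. Given $U$, the laps remain independent, and every lap not in progress keeps its original law.

We choose $\pi^q$ so that the total weight is also correct inside lap $q$. For $j=1,\dots,4$, this requirement reads
$$\gamma^{-j}\Big[\mu_q\big(1+(\beta-1)(\pi^q_1+\dots+\pi^q_j)\big)+e_{q,j}\Big]=\frac{Z_{5(q-1)+j}}{Z_{5(q-1)}}.$$
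Here $\mu_q=1-O(\delta_0)$ is the normalized weight of $\{n_q=1\}$ at the start of the lap, and $e_{q,j}=O(\delta_0)$ comes from the other rows. Neither depends on any of the position laws. Since $(\beta-1)\varepsilon=\gamma-1$, the unique solution of total mass one satisfies $\pi^q_j=\varepsilon\gamma^{j-1}+O(\delta_0)$. It is positive for small $\delta_0$.

Suppose the next tick is in position $j_0$ of its lap. A column in position $j$ of that lap has error $\varepsilon\gamma^{(j-j_0)\bmod5}+O(\delta_0)$. A column in position $j$ of any other lap has error $\varepsilon\gamma^{j-1}+O(\delta_0)$. In particular:

(∗) Every error is at least $\varepsilon-O(\delta_0)$. It is at least $1.4\varepsilon$ unless the column is next, or is first in its lap.

**Step 2: the aligned half.** Apply Step 1 to each of the two sequences and take the product. Its rows are pairs of rows with product weights, and $h_{i,t}$ reads the $i$-th member of the pair. Properties 1 and 2 and the bound (∗) hold.

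**Step 3: the shifted half.** Apply Step 1 to each sequence in the order $T_i,1,\dots,T_i-1$. Let $\nu_i$ be the normalized weights just after the initial tick $h_{i,T_i}$, and let $E$ be the event that this column errs. Since $g_{0,T_0}=g_{1,T_1}$, formula (3) shows that $\nu_0(E)=\nu_1(E)$. The common value is $1/2+O(\delta_0)$.

Couple $\nu_0$ and $\nu_1$ so that the two events $E$ coincide and the two rows are conditionally independent given the indicator of $E$. When sequence $i$ is ticked, the $i$-th marginal evolves as in Step 1. So properties 1 and 2 hold, and (∗) holds for the columns $h_{i,t}$, with shifted laps.

The law of the other row given the indicator of $E$ does not change. Write $e$ for the current normalized weight of $E$. By Step 1, $\varepsilon-O(\delta_0)\le e\le1/2+O(\delta_0)$. Before every tick except the first, $e\le1/(2\gamma)+O(\delta_0)$. The errors of the columns $h_{1-i,t}$ are as follows.

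- For $5\le t<T_{1-i}$, conditioning on $E$ or its complement keeps the density of $U$ bounded. The error is therefore $\varepsilon\gamma^{t\bmod5}+O(\delta_0)$.
- For $t=T_{1-i}$, the error is $e$.
- For $t\le4$, the mistakes are disjoint from $E$, so the error is $2(1-e)\varepsilon\gamma^{t-1}+O(\delta_0)$. This is always at least $\varepsilon-O(\delta_0)$. Before every tick except the first it is at least $1.4\varepsilon$, because $2-1/\gamma>1.4$.

**Step 4: superposition.** Stack the two halves, giving each weight $1/2$. Their totals stay equal, so properties 1 and 2 hold for the stack.

Consider a column covered by property 3. Its error is at least $\varepsilon-O(\delta_0)$ in both halves. It is at least $1.4\varepsilon$ in the aligned half if $t\not\equiv1\pmod5$, and in the shifted half otherwise. The average is at least $1.2\varepsilon-O(\delta_0)\ge1.1\varepsilon$. ∎

### Proof of Proposition 3

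The argument follows the accessibility and recurrence method of control theory [5]. Concatenating controls multiplies their effects, so the effects form a semigroup $\Gamma\subset G$. For each length $n$, the effect is an analytic function on $J^{n-2}$.

**Step 1: $\Gamma$ acts irreducibly on $\mathfrak{sl}_2$.** The Möbius map $A(\theta,\theta)$ fixes the root $z$ in the upper half-plane of
$$D(\theta,\theta)z^2+(1+\theta)z+1=0.$$
The matrices of the constant controls are dense in the stabilizer of $z$. Their only nontrivial invariant subspaces under the adjoint action are the Lie algebra of this stabilizer and its Killing complement. A matrix preserving either subspace fixes $z$.

Consider the control $(\rho,\theta,\theta,\theta)$. Its matrix fixes $z$ exactly when $A(\rho,\theta)A(\theta,\rho)z=z$. We have $A(\theta,\rho)z=\lambda z$ with $\lambda=D(\theta,\theta)/D(\theta,\rho)$, so the condition is
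$$D(\rho,\theta)z^2+(1+\rho)z+1/\lambda=0.$$
Real quadratics with a common nonreal root are proportional. But $D(\rho,\theta)/(1+\rho)=1+\theta\rho/(1+\rho)$ is strictly increasing in $\rho$. So $z$ is fixed only for $\rho=\theta$. This proves irreducibility, and shows that the matrix component of $\chi$ has nonzero derivative somewhere.

**Step 2: the torus component has rank four somewhere.** Work at the constant control of length $8$. Put $D=D(\theta,\theta)$, and let $s>1/2$ be the common share. For $1\le j\le4$, differentiate with respect to $\log\rho_j$. By (4), the derivatives of $\log(s_t/(1-s_t))$ at $t=j,j+1,j+2$ are $1$, $(1+\theta)/D$ and $1/D$, and the others vanish.

The Jacobian of $(\alpha_\ell)$ is therefore circulant. With $\psi(\lambda)=1+(1+\theta)\lambda/D+\lambda^2/D$, its eigenvalues are $(1-4s)\psi(1)$, $\psi(-1)$ and $\psi(\pm\mathrm i)$. None is zero, since $2+\theta<D$.

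**Step 3: the effect has full rank somewhere.** For a control $u$, let $V(u)\subset\mathfrak{sl}_2\oplus\mathbb R^4$ be the image of $d\chi$ at $u$, right-translated to the identity. For $u$ followed by $u'$, the product rule gives
$$V(uu')\supset V(u')+\mathrm{Ad}_{\chi(u')}V(u).$$
Choose $u_0$ for which $V=V(u_0)$ has the largest dimension.

Taking $u'=u_0$ gives $\mathrm{Ad}_{\chi(u_0)}V(u)\subset V$ for every $u$. The case $u=u_0$ shows that $\mathrm{Ad}_{\chi(u_0)}V=V$, and hence $V(u)\subset V$ for every $u$. Taking $u=u_0$ with $u'$ arbitrary now shows that $V$ is invariant under $\Gamma$.

By Step 1, some $Y\in V$ has a nonzero $\mathfrak{sl}_2$ component, and some $g\in\Gamma$ moves it. Then $\mathrm{Ad}_gY-Y$ is a nonzero element of $V\cap\mathfrak{sl}_2$, so $V\supset\mathfrak{sl}_2$ by irreducibility. By Step 2, $V$ projects onto $\mathbb R^4$. Thus $V$ is the whole Lie algebra.

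**Step 4: recurrence.** By analyticity, $\chi$ has full rank at controls arbitrarily close to the constant control of the same length as $u_0$. That constant control has an elliptic matrix, and ellipticity is an open condition. So $\Gamma$ has an interior point $g$ whose matrix is elliptic.

The powers of $g$ lie in a compact group, so $g^{k+1}$ comes arbitrarily close to the identity with $k\ge1$. For a suitable $k$, the element $g^{-k}$ is then close enough to $g$ to be interior to $\Gamma$. Hence the identity $g^kg^{-k}$ is interior to $\Gamma$. Since $G$ is connected, $\Gamma=G$. ∎

### Proof of Theorem 4

**Step 1: the states between words.** Put $s_*=\varepsilon\theta_0^3\approx0.63$. Between words, class $j \bmod 4$ will have weight
$$X_j=\varepsilon\theta_0^{\,j+3}p_j\quad(j=-3,\dots,0),\qquad p_0=1,\qquad \sum_jX_j=1.$$
Thus class $0$ has share $s_*$. These states are parametrized affinely by $(d_{-1},d_{-2})$, and
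$$1-p_{-3}=\frac{\theta_0^2d_{-1}+(\theta_0+\theta_0^2)d_{-2}}{D(\theta_0,\theta_0)}.$$
Choose linear coordinates $q=(a,b)$ on the plane of $(d_{-1},d_{-2})$ in which this nonzero form equals $a-b$. Then
$$\text{class }1\text{ has weight }\varepsilon(1-a+b).\tag{6}$$

**Step 2: the ratios.** For each word put $\rho_{-2}=\rho_{-1}=\theta_0$. Put $\rho_0=\theta$ for $W_0$, and $\rho_0=\theta_0$ for $W_1$. Continue with
$$(\rho_1,\dots,\rho_m)=(\theta,\theta,\theta,\theta,\ \text{a control},\ \theta,\theta_0,\theta_0,\theta_0),$$
and define $s_0,\dots,s_m$ by (4). The length $m$ is a multiple of $4$, and may differ between the two words. Note that $s_m=s_*$.

The word has *stages* $1,\dots,m$. Stage $j$ consists of $c_j$, followed by ticks that move the share of class $j$ from $1/2$ to $s_j$. The word $W_0$ also has an initial stage $0$, in which ticks move the share of class $0$ from $s_*$ to $s_0$.

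A tick that moves the current class from share $s$ to share $s'$ is assigned the multiplier $s'/s$ on that class, and $(1-s')/(1-s)$ on each other class. These multipliers telescope within a stage. So the logarithm of their product over the word, for class $\ell$, is $\alpha_\ell$ plus a constant independent of the control.

Similarly, by (5), the map $(d_{-1},d_{-2})\mapsto(d_{m-1},d_{m-2})$ is a positive multiple of the matrix of the control, multiplied on each side by a fixed element of $SL_2(\mathbb R)$. By Proposition 3 we can therefore choose the control for $W_i$ so that both of the following hold.

- This map is a positive multiple of $P_i$ in the coordinates $q$.
- For each class, the product of the multipliers is an integer power of $\beta$.

**Step 3: the schedule of ticks.** Call the run with all $p_j=1$ the *reference run*. In its stage $j$, when the current class has share $s$, the lightest class is $j+1$, with weight $(1-s)/D(\rho_{j-2},\rho_{j-1})$. This exceeds $\varepsilon$ exactly when
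$$s<\bar s_j:=1-\varepsilon D(\rho_{j-2},\rho_{j-1}).$$
By the definition of $\theta_0$, we have $s_j\ge\bar s_j$, with equality exactly when $\rho_{j-2}=\rho_{j-1}=\rho_j=\theta_0$. Among the stages of a word, equality holds only in stage $m$. Both $s_j$ and $\bar s_j$ equal $s_*+O(\sigma)$.

In each stage $j\ge1$, begin with an idle tick, for which $s'=s=1/2$. Then raise the share in small steps, staying below $\bar s_j$ until the last tick, which lands on $s_j$. There are two special rules.

- In stage $1$ of $W_1$, replace the idle tick by one that slightly lowers the share.
- Stage $0$ of $W_0$ has two ticks. The first slightly lowers the share from $s_*$, and the second raises it to $s_0$.

If $\sigma$ was chosen small enough in terms of $\delta_0$, all multipliers can be kept within $\delta_0$ of $1$. Schedule the last stage identically in both words. Add idle ticks at the start of stage $2$ so that the number of ticks in each word is a multiple of $5$.

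**Step 4: the matrix.** Apply Proposition 2 to the multipliers of each class. This gives four matrices with the same columns $h_{i,t}$. Stack them as the four classes, and add the four columns $c_j$. Define $w(q)$ by giving the classes the weights from Step 1, distributed within each class in proportion to its vector $\nu$.

Updates on the columns $c_j$ do not alter the distribution within any class. When a tick is scheduled, the current class has exactly the scheduled share $s$, whatever $q$ is. The tick therefore multiplies the total weight by
$$s\cdot\frac{s'}s+(1-s)\cdot\frac{1-s'}{1-s}=1.$$
By (3), its column has error exactly $\varepsilon$, and the tick is the AdaBoost update.

It follows that the class weights obey (2) exactly, and that the distributions within classes return at the end of a word. After normalization the new values of $p$ are $p_{m+j}/p_m$. So $W_i$ takes $w(q)$ to $w(q')$, with $q'$ a positive multiple of $P_iq$.

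Let $Q$ be the set where $\max p_j\le(1+\eta)\min p_j$, for a small $\eta>0$. Each new $p_j$ is an average of the previous three, with coefficients bounded below. Hence $Q$ is invariant, $q\to0$ along every run, and all class weights stay within a factor $1+\eta$ of their reference values.

**Step 5: optimality.** There are finitely many positions in the two words. So every strict comparison below between class weights and $\varepsilon$, or among class weights, carries over from the reference run to $Q$ for small $\eta$.

*A tick other than $h_{0,1}$ or $h_{1,1}$ is scheduled.* Its error is $\varepsilon$. All other clock columns have error at least $1.1\varepsilon$, and every class has weight above $\varepsilon$. So the scheduled column is the unique best.

*A column $c_j$ is scheduled, other than at the start of $W_1$.* Class $j$ is strictly the lightest, with weight below $\varepsilon$. The next tick is idle, so its column has error $\varepsilon$ in every class. The other clock columns have error at least $1.1\varepsilon$. So $c_j$ is the unique best.

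*A word is about to begin.* The column $h_{0,1}$ lowers the share of class $0$. By (3), its error is below $\varepsilon$ on class $0$ and has a common value above $\varepsilon$ on the other classes. Its overall error is therefore strictly decreasing in the share of class $0$, and equals $\varepsilon$ at share $s_*$. Likewise, the error of $h_{1,1}$ is strictly decreasing in the share of class $1$, and equals $\varepsilon$ at share $1/2$.

At $w(q)$, class $1$ has share close to $\varepsilon$, so $h_{1,1}$ has error above $\varepsilon$. So do the remaining clock columns and the other three class columns. The only candidates are $h_{0,1}$, with error $\varepsilon$, and $c_1$, with error (6). AdaBoost selects the first if $a<b$, the second if $a>b$, and either if $a=b$.

*Column $c_1$ has just begun $W_1$.* Now class $1$ has share $1/2$ and class $0$ has share below $s_*$. So $h_{1,1}$ has error $\varepsilon$, while $h_{0,1}$ and all other columns have larger error.

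This proves parts 1 and 2. The columns $h_{0,2}$ and $h_{1,2}$ serve as markers, by Proposition 2(3). ∎

### Proof of Theorem 6

The statement is analogous to the approximation theorem of [1] for replicator dynamics, though the construction is different. Put $\kappa=1/200$ and $K=[-\kappa/2,\kappa/2]^{2d}$.

**Step 1: small programs.** A *program* starts with the registers $0,\xi_1,\dots,\xi_{2d}$. It successively adds registers of the form
$$\varphi-\varphi'\qquad\text{or}\qquad-\log(Ce^{\varphi}+C'e^{\varphi'}),$$
where $\varphi,\varphi'$ are earlier registers and $C,C'>0$. It is *small* if every register has absolute value less than $\kappa$ on $K$. We claim that every $\varphi\in C^k(K)$ with $\sup|\varphi|<\kappa$ is a $C^k$ limit of registers of small programs.

Let $\mathcal C$ be the set of such limits with supremum norm less than $\kappa$. It is closed under the two operations, and hence under negation and addition, as long as the result has norm less than $\kappa$. Let $\mathcal F$ consist of those $\varphi$ for which $t\varphi\in\mathcal C$ whenever $\sup|t\varphi|<\kappa$.

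Suppose $\varphi_s\in\mathcal C$ and $\varphi_s/s\to\varphi$ in $C^k$ as $s\downarrow0$. Then $\varphi\in\mathcal F$. Indeed, for $t>0$ the sum of $n$ copies of $\varphi_{t/n}$ tends to $t\varphi$, and its partial sums stay in range for large $n$. Negative $t$ follow by negation.

Now $\mathcal F$ contains the constants. Taking $\varphi_s=\log(1+se^{\xi_i})$ shows that it contains $e^{\xi_i}$. Taking $\varphi_s=s\varphi+s\varphi'$ and $\varphi_s=\log\cosh(\sqrt{2s}\,\varphi)$ shows that it is closed under sums and squares. So it contains all polynomials in the $e^{\xi_i}$. These are dense in $C^k(K)$, which proves the claim.

Use polar coordinates
$$(\xi_{2j-1},\xi_{2j})=(\kappa/4+v_j)(\cos2\pi\omega_j,\ \sin2\pi\omega_j),\qquad |v_j|\le\kappa/8.$$
They describe a tube in $K$. Extend the map $(\omega,v)\mapsto(f(\omega),0)$ from the tube to $K$ by a cutoff. By the claim, a small program computes a map $g$ as close to it in $C^k$ as we wish. Fix such a program.

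**Step 2: layers.** We write the exponentials of the registers as a circuit with layers $0,\dots,n$ and wires $0,\dots,\bar w-1$. Each wire has the form
$$x_{s,i}=\Big(\sum_{j,l<\bar w}C_{s,i,j,l}\,x_{s-1,j}\,x_{s-2,l}\Big)^{-1},\qquad C_{s,i,j,l}\ge0.\tag{7}$$
Wire $0$ always equals $1$, including in layer $-1$. Wire $0$ and all unused wires have the formula $(x_{s-1,0}x_{s-2,0})^{-1}$. Unused wires are never read. Layer $0$ holds the inputs in wires $1,\dots,2d$.

Each odd layer holds the reciprocals of the registers in the preceding layer. An even layer can then copy a register, form a quotient of two registers, or form $1/(Cx+C'x')$, all within (7). So two layers perform one program step while keeping the earlier registers. Layer $n$ puts the outputs in wires $1,\dots,2d$.

By padding, take $n=3\ell$, where $\ell\ge4$ is even and not divisible by $3$. All wire values lie in $(e^{-\kappa},e^\kappa)$. Hence the coefficients of each formula (7) have sum in $(e^{-3\kappa},e^{3\kappa})$.

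**Step 3: the matrix.** Pad each layer with unused wires to a large even width $m\ge2\bar w$. From now on, $O(\cdot)$ and $o(1)$ refer to $m\to\infty$ with the circuit fixed. Identify layers modulo $n$. Give each wire a column, ordered by layer $1,\dots,n$ and then by wire. Thus $N=nm=3L$, where $L=\ell m\ge4m$.

A row is specified by its mistake set $S$, and carries a coefficient $C_S$. Repeated mistake sets count as separate rows.

- *Gate rows.* Each positive $C_{s,i,j,l}$ gives a row with mistakes $(s,i),(s-1,j),(s-2,l)$ and that coefficient. We say that column $(s,i)$ *owns* this row.
- *Background rows.* Each column $t=(s,i)$ gives three rows with coefficient $\mu=2^{-m/4}$:
$$\{t,\ t+L,\ t+2L\},\qquad\{t,\ t+L-3m,\ t+2L-3m\},\qquad\{(s,i),(s-1,0),(s-2,0)\}.$$

There are $O(m)$ rows. None has mistakes in cyclically consecutive columns, so the cyclic order satisfies $\nabla$. Color each column by its layer modulo $3$. Every row has exactly one mistake of each color.

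Regard $S$ as an $N$-periodic set of times. Let $H_S(t)$ have increment $H_S(t)-H_S(t-1)$ equal to $L-1$ for $t\in S$ and $-1$ otherwise. It is periodic because $N=3L$. Normalize it to have maximum $0$.

A gate row has $H_S=0$ at its owner and $H_S\le-2m$ at its other two mistakes. This holds because the two gaps leading up to the owner are each shorter than $2m$.

**Step 4: one pass.** For now, force the cyclic order of columns. Write the unnormalized weight of row $S$ after round $t$ as
$$2^{\,t+H_S(t)}\,C_S\,z^S,\qquad z^S=\prod_{j\in S}z_j,\tag{8}$$
with one variable $z_j$ for each column. In this representation, round $t$ changes only $z_t$, multiplying it by $2^{-L}(1+r_t)/(1-r_t)$. Let the total weight after round $t$ be $2^{t+1}\tau_t$, and put
$$B_t(z)=\sum_{S\ni t}2^{H_S(t)}C_S\,z^{S\setminus\{t\}}.$$
Before round $t$, the mistakes of column $t$ weigh $2^{t-L}z_tB_t$. The update leaves the other rows fixed and makes the mistakes weigh as much as they do. This gives the exact formulas
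$$\tau_t=\tau_{t-1}-2^{-L}z_tB_t,\qquad z_t^{\rm new}=\tau_t/B_t.\tag{9}$$
Let $P_t$ be the bilinear form in (7) for column $t$. By Step 3, $B_t-P_t$ has nonnegative coefficients of sum $O(m2^{-m/4})=o(1)$.

Scaling all variables of one color does not change the normalized weights. So at the start of each pass we normalize $z=1$ on wire $0$ of the last three layers. Write $\xi$ for the values of $\log z$ on the $2d$ input wires, and $\eta$ for its values on the remaining $N-3-2d$ wires. Take $\xi\in K$ and $\|\eta\|_\infty\le\kappa$.

At time $0$, the gate row owned by the unused wire $N-j$, for $j<m-\bar w$, has weight $2^{-j}z_{N-j}$. All other rows together have weight $o(1)$. Thus $\tau_0$ is a convex combination of $z$'s up to $o(1)$, and $|\log\tau_0|\le\kappa+o(1)$.

Compare (9) with the ideal recursion $z_t^{\rm new}=\tau_0/P_t$. In the ideal recursion, wire $0$ of layer $s$ gets the value $\tau_0$ if $s\equiv1\pmod3$, and $1$ otherwise. The ratios $z_{s,i}/z_{s,0}$ satisfy (7) exactly.

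The number of layers is fixed, $B_t-P_t=o(1)$, and $\tau$ changes by $O(N2^{-L})$ while the variables stay bounded. By induction on the layers, the true and ideal values differ by $o(1)$, uniformly. In particular, $|\log z_j|\le3\kappa$ throughout the pass. After normalizing the colors again, one pass is
$$(\xi,\eta)\longmapsto\big(g(\xi),G(\xi)\big)+o(1).\tag{10}$$
Here $G$ lists the logarithms of the other circuit wires. Its nonzero components do not depend on $m$, and $\sup|G|<\kappa$.

The ideal recursion is a fixed circuit in $\xi$ and $\tau_0$, with values near $1$. So the same induction works on a complex neighborhood of the domain whose radius in the maximum norm is independent of $m$. By Cauchy's estimates, the $o(1)$ in (10) holds in $C^k$.

**Step 5: optimality.** During the pass, every $z^S$ and every $z_jP_j(z)$ lies in $[e^{-12\kappa},e^{12\kappa}]\subset[0.9,1.1]$. Measure weights before round $t$ in units of $2^{t-L}$. The mistakes of column $t$ weigh $z_tB_t\le1.2$. By (8), a row whose next mistake is at time $t+j$ weighs
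$$2^{\,j+H_S(t+j)}C_S\,z^S.\tag{11}$$
Consider another column $t'=t+j$, with $1\le j<N$.

If $j<m/2$, the rows owned by $t'$ have no mistake in $[t,t')$. By (11), they weigh $2^jz_{t'}P_{t'}\ge1.8$ in total.

If $j\ge m/2$, consider the background row $\{t',t'+L,t'+2L\}$, which has $H_S=0$ at each mistake. If it has no mistake in $[t,t+m/2)$, it weighs at least $0.9\mu2^{m/2}$, which is large.

Otherwise $t'+L$ or $t'+2L$ lies in $[t,t+m/2)$ modulo $N$. The row $\{t',t'+L-3m,t'+2L-3m\}$ has $H_S=0$ at its last two mistakes, and one of these lies in $[t-3m,t)$. So $H_S(t-1)\ge-3m$. By (8), this row weighs at least $0.9\mu2^{L-3m-1}\ge0.45\cdot2^{m/4}$, which is again large.

Hence column $t$ is the unique best. Its error is of order $2^{-L}$, so its edge is positive.

**Step 6: coordinates.** Identify the open simplex with the space of log weight vectors modulo constants. The linear map
$$(\xi,\eta)\longmapsto\Big(\sum_{j\in S}\log z_j\Big)_S$$
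into this space is injective. To see this, suppose all these sums are equal. The row on wire $0$ of the last three layers shows that they are zero. The third family of background rows then forces $\log z=0$ on every wire $0$, and hence on every wire.

Choose a linear complement to the image, with coordinate $\zeta$. Changing $\zeta$ perturbs the coefficients $C_S$, and each pass preserves $\zeta$.

Now restrict $\xi$ to the tube, and put $u=(v,\lambda\eta)$ with $\lambda>0$. Make the choices in the following order.

1. Choose $g$ so that, in polar coordinates, it is within $\min(\delta/2,\kappa/16)$ of $(f(\omega),0)$ in $C^k$.
2. Choose $\lambda$ so that $\lambda G$ has $C^k$ norm less than $\delta/2$ as a function of $(\omega,v)$.
3. Choose $m$ large.

By (10), the required estimates hold at $\zeta=0$, and the compact domain of $(\omega,u)$ maps into its interior. These facts and the strict inequalities of Step 5 persist for $\zeta$ in a small box $Z$. ∎

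### Proof of Corollary 7

Apply Theorem 6 with $d=k=1$, $f(\omega)=2\omega$ and $\delta=1/10$.

**Part 1.** Fix $\zeta$. A tangent vector with $\|\dot u\|\le|\dot\omega|$ is sent to one with $|\dot\omega'|\ge1.9|\dot\omega|$ and $\|\dot u'\|\le0.1|\dot\omega|$. So this cone is invariant and expanded, which gives the Lyapunov bound.

Following the standard construction for expanding circle maps [6], set
$$h=\omega+\sum_{n\ge0}2^{-n-1}E_1\circ\Phi^n\pmod 1.$$
Then $h$ is continuous on $\Omega$, lies within $1/10$ of $\omega$, and satisfies $h\circ\Phi=2h$. It has degree one on each circle of constant $(u,\zeta)$, so it is onto. Thus the doubling map is a factor of $\Phi$, and the entropy is at least $\log2$.

**Part 2.** The lift of $h$ is injective on each line of constant $(u,\zeta)$. Otherwise the lifted $\omega$-coordinates of two distinct points would stay within $1/5$ forever, contradicting the expansion. So $h$ is rational at only countably many points of each such circle. By Fubini's theorem, $h$ is irrational almost everywhere.

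Suppose the edges converge to a cycle, whose period we may take to be $pN$. They stay in a compact subset of $(0,1)$. Each round changes one $\log z_t$ by $\log\frac{1+r_t}{1-r_t}-L\log2$, and each coordinate of $\xi$ is a difference of two such logarithms. Hence the change of $\xi$ over $p$ consecutive passes converges to a constant vector. This vector is zero, because $\xi$ is bounded.

Writing $\omega_n$ for the value after $n$ passes, we get $\omega_{n+p}-\omega_n\to0$. The terms of the series for $h$ are the small representatives of $\omega_{n+1}-2\omega_n$. It follows that
$$2^n(2^p-1)h=h\circ\Phi^{n+p}-h\circ\Phi^n\longrightarrow0\pmod1.$$
An orbit of the doubling map tends to $0$ only by reaching it, so $h$ is rational. Finally, if the weights converge to a cycle then so do the edges, since the largest edge is continuous in the weights.

**Part 3.** Choose a line segment in the interior of $\Omega$ whose endpoints have different values of $h$. Scale it by a large integer $R$, and follow it within bounded distance by a lattice path of $O(R)$ unit steps. Each lattice point lists multiplicities of the rows of $M$. It defines a data set of size $R+O(1)$, whose uniform weights give a point of $\Omega$.

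Some two consecutive data sets have values of $h$ at distance at least $c/R$, where $c>0$ is independent of $R$. Within $O(\log R)$ passes, doubling brings this distance into $[1/4,1/2]$. The two values of $\omega$ are then at least $1/20$ apart. Since $\omega$ is uniformly continuous on $\Omega$, the two weight vectors differ by at least a fixed positive amount. ∎
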